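# Online Power Management under Arbitrary Convex Power: Θ(m log(1/ε)) Machines at Speed 1+ε without Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual-machine model of online dynamic power management, one spare machine makes it possible to meet all deadlines at a constant competitive ratio for energy. That model assumes one speed, one sleep state, and an input that fits on one machine. We remove all three assumptions. The machines are identical, with any finite number of sleep states and any convex power function that has a positive critical speed and is at least the idle power. For 0 < ε ≤ 1/2, we give a deterministic non-migratory algorithm that uses O(m log(1/ε)) machines with speed-up 1+ε and is O(log(1/ε))-competitive against the migratory optimum on m machines. For every m ≥ 2, this number of machines is optimal up to a constant factor among non-migratory algorithms, even randomized ones, whose ratio does not depend on the power function. For power s^α+σ without speed-up, and m ≥ 2, it follows that Θ(m log α) machines are necessary and sufficient for a non-migratory algorithm to have a ratio polynomial in α. That many machines already give the ratio O(log α).

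## 1 Introduction

A server with nothing to do still draws power, and a sleeping server spends energy to wake up. If jobs may wait, a scheduler can save energy by executing them in batches. With hard deadlines, however, waiting is risky, because a later job may need all the remaining time. An online scheduler with one fixed-speed machine therefore cannot wait at all, and its competitive ratio (CR) is unbounded.

Chen, Kao, Lee, Rutter and Wagner [7] showed that a second machine removes this obstacle. In their *dual-machine model*, jobs may be preempted but not migrated, and the input is promised to fit on one machine. They proved that the optimal CR lies between 2.06 and 4. Liang, Iwama and Liao [16] narrowed the range to between 2.1 and 3.

The promise has a simple description. A job j has an arrival time a_j, a deadline d_j and an amount of work c_j > 0, all revealed at a_j. Its *window* is I_j = [a_j, d_j]. For a job set 𝒮, let c(𝒮) be its total work, and let 𝒮[W] be the set of its jobs whose windows lie in the interval W.

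**Lemma 1** (see Chetto and Chetto [9]). *Suppose that a machine can work at rate s(t) at time t, and that c(𝒮[W]) ≤ ∫_W s(t) dt for every interval W. Then earliest-deadline-first (EDF) completes every job of 𝒮 in its window.*

The usual statement has s ≡ 1. This form follows by measuring time in units of available work. We say that 𝒮 has *load at most y* if c(𝒮[W]) ≤ y|W| for every W. The dual-machine promise is that the input has load at most 1.

Real systems have many machines, adjustable speeds and several sleep states. We ask how many spare machines are needed in that setting to obtain a CR that depends on none of these features.

**Our Contribution.** We answer this question up to a constant factor for non-migratory algorithms and m ≥ 2. The machines are identical, with finitely many sleep states and a convex power function P that has a positive critical speed and is at least the idle power. A machine with *speed-up* κ does up to κs units of work per unit time while drawing power P(s). The benchmark is the offline optimum on m machines, with migration and without speed-up. All logarithms are binary.

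- **Upper bound** (Theorem 2). For 0 < ε ≤ 1/2, speed-up 1+ε and O(m log(1/ε)) machines suffice for a CR of O(log(1/ε)). The hidden constants are absolute. The algorithm is deterministic and fixes each job's machine on arrival.
- **Lower bound** (Theorem 11). Let m ≥ 2. A non-migratory algorithm with speed-up 1+ε needs Ω(m log(1/ε)) machines to have any CR that is independent of P. Randomization does not help.

For the standard function P(s) = s^α+σ with α > 1 and σ > 0, no speed-up is needed. Let R be the best CR of a non-migratory algorithm on Km machines. There is an absolute constant C such that, for all m ≥ 2 and all integers K ≥ C,

$$\tfrac18\,\bigl(1+2^{-17K}\bigr)^{\alpha}\;\le\;R\;\le\;K\,\bigl(1+2^{-K/C}\bigr)^{\alpha}.$$

Thus R is exponential in α for every fixed K, and falls to O(log α) at K = Θ(log α).

These results are asymptotic, and our constant C is very large. We do not improve the bound of 3 in the original dual-machine model. We prove that the number of machines is optimal, but not that the ratio O(log(1/ε)) is.

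**Other Studies.** Irani, Shukla and Gupta [13] combined speed scaling with one sleep state on one machine. For power s^α+σ, the CR was later improved to α^α+2 [11] and to O(4^α) [15]. It is at least e^{α−1}/α even without sleep [4]. Online speed scaling on several machines without sleep states is studied in [1, 2, 10]. Several sleep states are treated in [3, 12] for jobs that cannot wait.

The closest result for many machines is due to Bidlingmaier [5]. For one speed, one sleep state, unlimited machines and migration, he reduces energy minimization to online machine minimization and obtains a CR of O(log log m). For feasibility alone at one speed, Chan, Lam and To [6] give a non-migratory algorithm with speed-up 1+ε on O(m/ε²) machines. Chen, Megow and Schewior [8] show that without speed-up, no number of machines depending only on m suffices for a deterministic non-migratory algorithm.

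We borrow several ideas:

- procrastination [13] and its protection by a second machine [7, 16];
- the lower-envelope sleep rule [12];
- rent-or-buy counters [14];
- round robin within classes [2];
- ordering machines by the shortest jobs that enclose a new job [8].

The new parts are a way to choose how many machines to wake under any sleep system, and a dispatcher that handles all speeds and all time scales with one logarithmic factor.

## 2 Upper Bound

**The model.** A machine that is not executing a job is in one of the states 0, …, N, where N ≥ 1. State l draws power ψ_l, and waking from it to state 0 costs E_l, where

$$\psi=\psi_0>\dots>\psi_N=0,\qquad 0=E_0<\dots<E_N=E.$$

Moving to a deeper state is free. Machines start in state N and must wake before they execute.

A machine executing at speed s draws power P(s). The function P: [0,∞) → [ψ,∞] is convex and nondecreasing. We assume that P(s)/s attains a finite minimum at some positive *critical speed*, and we choose the unit of work so that this speed is 1. Fixed-speed machines are the case where P is constant on [0,1] and infinite beyond.

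The input 𝒥 is finite. Jobs may be preempted, but no job runs on two machines at once. The busy times of a machine form a finite union of half-open intervals. The algorithm knows P, the states, ε and m. We allow m = ∞.

We use the notation

$$\delta_j=\frac{c_j}{|I_j|},\qquad \varphi(v)=\frac{P(\max\{v,1\})}{\max\{v,1\}},\qquad f(g)=\min_l\,(\psi_l g+E_l),\qquad f(\infty)=E.$$

By convexity, φ is nondecreasing. It is the least energy per unit of work at speeds of at least v. The value f(g) is the least cost of an idle gap of length g. The letters x and y always denote powers of two, starting from 1. Let m̂ be the least power of two with m̂ ≥ m, or ∞ if m = ∞.

Table 1 gives the algorithm. It uses two special machines and one *group* of machines for each *level* x ≤ m̂. The dual-machine rule and the dispatcher are described below.

**Table 1: Algorithm 𝒜**

> Initially every layer J_y is empty. Every level x has an account β_x = 0 and a time stamp θ_x = −∞. Jobs are handled one at a time, in order of arrival.
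>
> 1. **Layer.** Let y_j be the least y such that J_y ∪ {j} has load at most y. Add j to that layer. If y_j = 1, apply the dual-machine rule to j and skip steps 2 and 3.
> 2. **Level.** Let X_j = min{y_j, m̂}. The *price* of level x is π_j(x) = c_j φ(y_j/(4x)). Its *gain* is μ_j(x) = π_j(x/2) − π_j(x), except that μ_j(x) = ∞ if x = 1 or π_j(x/2) = ∞. For each x ≤ X_j, add μ_j(x) to β_x. If now β_x ≥ x f(a_j − θ_x), level x *fires*: set β_x = 0 and θ_x = a_j. Let x_j be the largest level that fires. (Level 1 always does.)
> 3. **Dispatch.** Give j the *nominal speed* v_j = max{1, δ_j, y_j/(4x_j)} and pass it to group x_j.
> 4. **Sleep.** A machine that has been idle for time g is in a state l that minimizes ψ_l g + E_l.

The layer of a job estimates the congestion around it. Its price at level x estimates its execution energy when x machines share that congestion. A level fires when the energy it could have saved pays for waking it.

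**The dual-machine rule.** The two special machines run at speed 1. They alternate between waiting periods and active periods.

During a waiting period, arriving jobs are assigned to the first machine but not started. We call them the *pool*. We maintain the condition that, at the current time t and for every deadline d in the pool, the pool's work due by d is at most d − t. Waiting ends as soon as one of these inequalities becomes an equality, or an arriving job cannot join the pool without violating the condition.

Suppose the p-th waiting period ends at t_p. The first machine then executes the pool by EDF. The offending job, if there is one, and all further arrivals go to the second machine, which executes them by EDF without waiting. The active period ends at the first time z_p > t_p at which z_p − t_p equals the total work of the pool and of these arrivals.

**The dispatcher of group x.** Let q = ⌈log(1/ε)⌉ + 10. The *duration* of job j is τ_j = c_j/v_j ≤ |I_j|. Its *speed class*, *duration class* and *window class* are

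$$i=\lfloor\log v_j\rfloor,\qquad h=\lceil\log\tau_j\rceil,\qquad k=\lceil\log|I_j|\rceil .$$

The job is *loose* if h ≤ k − 6, and *tight* otherwise.

*Loose jobs* with the same triple (i,h,k) are dealt round robin to a common set of 384x machines. For each speed class i, each of these machines simulates a server of rate 2^{i−1} that runs the machine's class-i jobs by EDF. The real machine runs EDF at speed 2^i, where i is the largest class whose server is busy.

*Tight jobs* need more structure. The *run* and the *trail* of a tight job are

$$R_j=[a_j,\,a_j+\tau_j],\qquad T_j=[a_j,\,a_j+256\,\tau_j].$$

We will complete j within its run. The jobs are organized as follows.

- The *type* of j is (i,h). The jobs of each type are dealt round robin to a common set of 8192x *bins*.
- The *band* of j is ⌊i/q⌋, and its *scale* is r = ⌊h/q⌋.
- Put ℓ_r = 256·2^{(r+1)q}. The *cell* of j is ν = ⌊a_j/ℓ_r⌋.
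- A *cluster* consists of the jobs of one bin that agree in i mod 20, h mod 20, band mod 2, scale mod 3 and cell mod 2. Each cluster owns 5q machines.
- A *block* consists of the jobs of one cluster that agree in band, scale and cell. Its *span* is [νℓ_r, (ν+2)ℓ_r).

The span of a block contains the trails of all its jobs. Within one cluster and band, different blocks of the same scale have disjoint spans.

The *work class* of j is w = i+h, so that 2^{w−1} < c_j < 2^{w+1}. Fewer than 2q work classes can occur in a block. We give the block two *lanes* for each of them. Two rules now determine the machine of a job.

> **Rule A (lanes to machines).** Suppose the first job of a block arrives at time t. The *ancestors* of the block are the earlier jobs of the same cluster and band that have a larger scale and whose runs contain t. Among the ancestors of the highest speed class, take the q shortest in duration, or all of them if there are fewer. Map the lanes of the block injectively to machines of the cluster that hold none of these jobs.
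>
> **Rule B (jobs to lanes).** A *candidate* for j is an earlier job u of the same block and work class such that u has a smaller speed class, a_j ∈ T_u, and R_u ends no later than T_j. A candidate of the highest speed class is the *parent* of j. Job j takes the lane of its work class that its parent does not use. If it has no parent, it takes the first of the two lanes.

Rule A can be carried out because it excludes at most q machines and there are at most 4q lanes.

Every machine of the cluster runs EDF, with the ends of the runs as deadlines. When it has work at time t, its speed is

$$\bar V(t)=\max\{v_j : j\text{ is in the cluster and } t\in T_j\}.$$

This depends only on jobs that have already arrived.

The trail is the key to the dispatcher. A fast job pays for its speed to be available to the whole cluster for longer than the job itself needs. Slower jobs use this time to catch up, so Rule A only has to protect the fastest ancestors. Catching up is impossible when a fast job arrives just before a slower job's deadline. Rule B handles that case.

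## 3 Analysis of the Algorithm

Fix any feasible schedule on m machines, with migration allowed and no speed-up. We write OPT both for this schedule and for its energy, which is finite.

**Theorem 2.** *There is an absolute constant C such that the following holds in the model of Section 2 for all 0 < ε ≤ 1/2. With speed-up 1+ε, algorithm 𝒜 meets every deadline, uses at most Cm log(1/ε) machines, and consumes energy at most C log(1/ε)·OPT.*

The proof takes Lemmas 3–9. We first bound the costs of idling and of the choice of levels, and then analyze the dispatcher.

**Two kinds of cost.** Suppose OPT spends total machine time at most t on a job set 𝒮. By Jensen's inequality,

$$\text{the execution energy of OPT on }\mathcal S\text{ is at least }c(\mathcal S)\,\varphi\bigl(c(\mathcal S)/t\bigr). \tag{1}$$

Applying this to single jobs gives

$$\psi\,c(\mathcal J)\le\sum_j c_j\varphi(\delta_j)\le \mathrm{OPT}. \tag{2}$$

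Let S be a nonempty finite union of bounded intervals, where single points are allowed. Define

$$F(S)=\psi|S|+E+\sum_{g}f(g),$$

where g ranges over the lengths of the gaps between consecutive components of S. Put F(∅) = 0. Let L_x be the set of times at which more than x/2 machines of OPT are busy.

**Lemma 3.**

*(a) F is monotone under inclusion.*

*(b) If every component of S′ meets S, then F(S′) ≤ ψ|S′| + F(S).*

*(c) Let Q_1, …, Q_p be intervals, possibly unbounded, each ending no later than the next begins. If each of them meets S, then Σ_l f(|Q_l|) ≤ 2F(S).*

*(d) F(L_1) ≤ OPT and Σ_x xF(L_x) ≤ 4·OPT.*

*(e) A machine of 𝒜 that executes only during S spends at most 2F(S) on idling, sleeping and waking.*

*Proof.* The function f is concave and piecewise linear, with f(0) = 0, initial slope ψ and final value E. Hence f(g) = Σ_l ω_l min{g, B_l} for positive numbers ω_l and B_l with Σω_l = ψ and Σω_l B_l = E. It follows that

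$$F(S)=\sum_l\omega_l\,\bigl|S+[0,B_l]\bigr|. \tag{3}$$

This proves (a).

For (b), choose a point of S in each component of S′. Each gap of S′ is at most the distance between the corresponding points. Now apply (a) to the set of chosen points.

For (c), choose s_l ∈ Q_l ∩ S. The first and last intervals contribute at most E each. Since f is monotone and subadditive, every other interval satisfies f(|Q_l|) ≤ f(s_l − s_{l−1}) + f(s_{l+1} − s_l). The sum is at most 2F({s_1, …, s_p}) ≤ 2F(S).

For (d), let S_M be the busy set of machine M in OPT. That machine spends at least F(S_M), so Σ_M F(S_M) ≤ OPT. Fix t and B_l, and let n be the number of machines with t ∈ S_M + [0,B_l]. If t ∈ L_x + [0,B_l], then n > x/2. In particular n ≥ 1, and the levels x with this property sum to at most 4n. Integrating over t and using (3) gives both claims.

For (e), a machine that has been idle for time g draws power f′(g). A gap of length g therefore costs f(g), plus at most f(g) for the wake-up. The first wake-up costs E, and so does the idle time after the last job. Now apply (a). ∎

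**Lemma 4.** *The dual-machine rule meets all deadlines of J_1 without speed-up and consumes at most 13·OPT.*

*Proof.* The pool is feasible from time t_p by the condition we maintain. The second machine is feasible by Lemma 1, since J_1 has load at most 1. A single unit-speed server that starts at t_p and receives the jobs of both machines first becomes empty at z_p. Each real machine receives a subset of these jobs, so it is empty at z_p too. Both machines thus execute only during Z = ⋃_p [t_p, z_p], and |Z| = c(J_1).

Put z_0 = −∞. When waiting ends at t_p, there is a deadline d and a nonempty set of jobs that arrived no earlier than z_{p−1}, are due by d, and have work at least d − t_p. Hence d ≤ z_p. So [z_{p−1}, z_p] contains a whole window and therefore meets L_1. By (2) and Lemma 3(c,d),

$$F(Z)\le\psi\,c(J_1)+\sum_p f(z_p-z_{p-1})\le 3\,\mathrm{OPT}.$$

By Lemma 3(e), the two machines spend at most 12·OPT outside execution. Execution costs c(J_1)φ(1) ≤ OPT. ∎

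In particular, this rule is 13-competitive in the dual-machine model with any number of sleep states.

**The choice of levels.** In the next two lemmas, j ranges over the jobs with y_j ≥ 2. Such a job did not fit into layer y_j/2. So there is a closed interval W_j ⊇ I_j such that the jobs of J_{y_j/2} ∪ {j} with windows in W_j have work more than y_j|W_j|/2. For y ≥ 2 and for each level x, put

$$U_y=\bigcup_{j\in J_y}W_j,\qquad Y_x=\bigcup_{y\ge\max\{2,x\}}U_y .$$

We first show that a good choice of levels exists in hindsight.

**Lemma 5.** *We have ψΣ_x x|Y_x| ≤ 16·OPT. Moreover, there are levels x°_j ≤ X_j such that, with A°_x = {a_j : x°_j ≥ x},*

$$\sum_j\pi_j(x^\circ_j)\le2\,\mathrm{OPT},\qquad\sum_x xF(A^\circ_x)\le20\,\mathrm{OPT}.$$

*Proof.* Let U be a component of U_y, and put 𝒮_U = (J_{y/2} ∪ J_y)[U]. Take a minimal cover of U by intervals W_j with j ∈ J_y, ordered from left to right. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two families has total length at least |U|/2. Therefore

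$$c(\mathcal S_U)\ge y|U|/4. \tag{4}$$

Over all y and U, each job belongs to at most two sets 𝒮_U. So Σ_y y|U_y| ≤ 8c(𝒥), and

$$\sum_x x|Y_x|\le\sum_y2y|U_y|\le16\,c(\mathcal J).$$

The first claim now follows from (2).

Let n(U) be the largest number of machines of OPT that are busy at one time in U. Then 1 ≤ n(U) ≤ m. For j ∈ J_y[U], let x°_j be the smaller of y and the least power of two that is at least n(U).

We have π_j(x°_j) ≤ c_j φ(y/(4n(U))). Indeed, either x°_j ≥ n(U), or x°_j = y and φ takes its minimum value. By (1) and (4), OPT spends at least c(𝒮_U) φ(y/(4n(U))) on executing 𝒮_U. Summing over all y and U gives Σ_j π_j(x°_j) ≤ 2·OPT.

If x°_j ≥ x, then y_j ≥ x and n(U) > x/2. Thus A°_x is covered by intervals U ⊆ Y_x that each meet L_x. Lemma 3(a,b) gives F(A°_x) ≤ ψ|Y_x| + F(L_x). The last claim follows from the first and Lemma 3(d). ∎

**Lemma 6.** *Let A_x = {a_j : x_j = x}. Then Σ_j π_j(x_j) + Σ_x xF(A_x) ≤ 84·OPT.*

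*Proof.* Fix a level x. Cut the sequence of jobs with X_j ≥ x into *rounds* by cutting after every firing of x. The *period* of a round runs from the previous firing, or from −∞, to the arrival of the round's last job.

Consider a round whose period has length g. Its *charge* is the sum of the gains μ_j(x) of its non-firing jobs, plus x f(g) if it ends with a firing. The firing rule and the monotonicity of f give two bounds:

1. The charge is at most 2x f(g).
2. The charge is at most twice the sum of all gains μ_j(x) in the round.

The levels above x_j did not fire for j. Their gains are therefore finite, and

$$\pi_j(x_j)=\pi_j(X_j)+\sum_{x_j<x\le X_j}\mu_j(x).$$

Also, A_x is contained in the set of firing times of x. So F(A_x) is at most the sum of f(g) over the rounds that end with a firing. The quantity in the lemma is thus at most Σ_j π_j(X_j) plus all charges of all levels.

Call a round of level x *marked* if it contains a job with x°_j ≥ x. The period of a marked round meets A°_x. By bound 1 and Lemma 3(c), the marked rounds of level x have total charge at most 4xF(A°_x).

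By bound 2, the unmarked rounds of all levels have total charge at most

$$2\sum_j\ \sum_{x^\circ_j<x\le X_j}\mu_j(x)=2\sum_j\bigl(\pi_j(x^\circ_j)-\pi_j(X_j)\bigr).$$

These terms are finite by Lemma 5. The total is at most 2Σ_j π_j(x°_j) + 4Σ_x xF(A°_x) ≤ 84·OPT. ∎

Since φ(v_j) ≤ φ(δ_j) + φ(y_j/(4x_j)), Lemma 6 and (2) give

$$\sum_{j:\,y_j\ge2}c_j\varphi(v_j)\le85\,\mathrm{OPT}. \tag{5}$$

In particular, every nominal speed has finite power.

**The dispatcher.** Fix a group x. A job of speed class i in this group has y_j ≤ 4xv_j < 8x·2^i. Since y_j is a power of two, y_j ≤ 4x·2^i. The layers up to this value have total load at most 8x·2^i. Dividing by the speed 2^i gives the only property of the input that the dispatcher needs:

$$\sum_{j\text{ of speed class }i,\ I_j\subseteq W}\tau_j\le 8x|W|\qquad\text{for all }i\text{ and }W. \tag{6}$$

We also use a basic property of round robin. If n jobs of one round-robin sequence arrive during an interval and there are n′ recipients, then each recipient gets at most n/n′ + 1 of them.

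**Lemma 7.** *All loose jobs meet their deadlines. Their execution energy is at most 2Σ c_j φ(v_j), summed over the loose jobs.*

*Proof.* Fix a machine, a speed class i and an interval W. A job with window in W has 2^k < 2|W|. For such k and for h ≤ k − 6, let n_{h,k} count the group's jobs with triple (i,h,k) that arrive in W. Their windows lie in an interval of length 3|W|, and each has τ_j > 2^{h−1}. By (6), Σ n_{h,k} 2^h ≤ 48x|W|.

The machine's class-i jobs with windows in W therefore have total duration at most

$$\sum_{k:\,2^k<2|W|}\ \sum_{h\le k-6}\Bigl(\frac{n_{h,k}}{384x}+1\Bigr)2^h\le\frac{|W|}8+\frac{|W|}8 .$$

Their work is at most 2^{i−1}|W|, so the simulated server meets their deadlines.

The real speed is at least the sum of the rates of the busy servers, so Lemma 1 applies to the real machine. A job j keeps its server busy for time c_j/2^{i−1}. Charging this time at power P(2^i) gives 2c_j φ(2^i) ≤ 2c_j φ(v_j), and these charges cover the execution energy. ∎

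The next lemma says that the tight jobs of a bin are sparse.

**Lemma 8.** *Consider the tight jobs of one bin.*

*(a) Two jobs of the same type have disjoint trails.*

*(b) If all jobs of 𝒮 have the same speed class, then Σ_{j∈𝒮} τ_j ≤ (5/256)·|⋃_{j∈𝒮} T_j|.*

*(c) Let 𝒮 be any job set. Suppose that the trails of its jobs lie in a set Y, and that a function V ≥ 0 satisfies V ≥ v_j on T_j for each j ∈ 𝒮. Then c(𝒮) ≤ (1/10)∫_Y V.*

*Proof.* A tight job of duration class h has a window of length at most 32·2^h.

(a) If two such trails meet, then more than 8192x jobs of that type arrive within time 256·2^h. Their total duration exceeds 4096x·2^h, while their windows lie in an interval of length 288·2^h. This contradicts (6).

(b) Let W be a component of the union of the trails. A job whose trail lies in W has 2^h < |W|/128. For such h, let n_h count the group's tight jobs of the given speed class and of duration class h that arrive in W. Their windows lie in an interval of length 2|W|, so Σ n_h 2^h ≤ 32x|W| by (6). The bin receives total duration at most

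$$\sum_{h:\,2^h<|W|/128}\Bigl(\frac{n_h}{8192x}+1\Bigr)2^h\le\frac{|W|}{256}+\frac{4|W|}{256}.$$

Now sum over the components.

(c) Let Y^i be the union of the trails of the class-i jobs of 𝒮. By (b), c(𝒮) ≤ (5/256) Σ_i 2^{i+1}|Y^i|. At any time t, the numbers 2^{i+1} with t ∈ Y^i sum to at most 4V(t). The claim follows since 20/256 < 1/10. ∎

We now come to the main lemma. Fix a cluster and a band. Let V(t) be the largest v_j among their jobs with t ∈ T_j, or 0 if there is none.

**Lemma 9.** *Let M be a machine of the cluster and let W = [a,b]. Let 𝒮 be the set of jobs of the band that are assigned to M and whose runs lie in W. Then*

$$c(\mathcal S)\le\bigl(1+616\cdot2^{-q}\bigr)\int_W V .$$

*Proof.* Put Φ = ∫_W V. All jobs in this proof belong to the fixed cluster and band. We use three consequences of the definitions.

- **(F1)** Durations in different duration classes differ by a factor of more than 2^{19}. The same holds for nominal speeds in different speed classes.
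- **(F2)** For every job u, we have V < 2^q v_u everywhere.
- **(F3)** If a block has a smaller scale than job u, then its span is shorter than 2^{10−2q}τ_u, which is less than τ_u.

For (F3), a span of scale r has length 2^{(r+1)q+9}, while a job of scale at least r+3 has duration more than 2^{(r+3)q−1}.

Call j ∈ 𝒮 *terminal* if its trail extends beyond b. By Lemma 8(c), the non-terminal jobs have total work at most Φ/10. We may therefore assume that a terminal job exists.

Let r be the largest scale of a terminal job. Let j_1, …, j_p be the terminal jobs of scale r, by decreasing duration, and put A = j_1. Note that c_A ≤ Φ.

The trails of j_1, …, j_p all contain b, so these jobs belong to one block. Since they share a machine, they share a lane, and hence a work class w. By Lemma 8(a) their types are distinct. So their speed classes strictly increase.

Call a job of 𝒮 *small* if its scale is less than r. Call a small job *peripheral* if the span of its block contains b or an endpoint of R_A. Every small terminal job is peripheral. By (F3), the trails of the peripheral jobs lie in a set of measure at most 6·2^{10−2q}τ_A. Lemma 8(c) and (F2) give

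$$\text{the total work of the peripheral jobs is at most }615\cdot2^{-q}c_A. \tag{7}$$

Consequently, the lemma holds whenever

$$c_{j_1}+\dots+c_{j_p}\le\tfrac9{10}\Phi. \tag{8}$$

*Case 1: p ≥ 2.* We prove (8). For l < p, put j = j_{l+1}. By (F1),

$$a_j>b-256\,\tau_j>b-\tau_{j_l}\ge a_{j_l}.$$

Thus j_l arrived before j. We also have a_j ∈ [a_{j_l}, b] ⊆ T_{j_l}, and the run of j_l ends by b ∈ T_j. So j_l is a candidate for j, and j has a parent u.

By Rule B, u uses the other lane, so u ≠ j_l. The trails of all candidates contain a_j, so by Lemma 8(a) the candidates have distinct speed classes. The speed class of u therefore lies strictly between those of j_l and j. Since u is a candidate,

$$R_u\subseteq[\,b-512\,\tau_u,\ b+256\,\tau_j\,].$$

Insert these p − 1 parents into the list j_1, …, j_p. We obtain jobs u_1, …, u_{2p−1} of work class w, whose durations fall by a factor of more than 2^{19} at each step. The run of u_l starts no earlier than b − 512τ_{u_l}. It ends no later than b + 256τ_{u_{l+1}}, and the last run ends by b.

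From every run except the last, delete the part from time b − 512τ_{u_{l+1}} on. The remaining pieces are pairwise disjoint. They lie in W, because R_A ⊆ W and b − 512τ_{u_2} ≥ b − τ_A ≥ a. Each run loses length at most 768τ_{u_{l+1}} < τ_{u_l}/100. Hence

$$\Phi\ge\tfrac{99}{100}\sum_l c_{u_l}.$$

The parents have total work more than (p−1)2^{w−1}, and j_1, …, j_p have total work less than p·2^{w+1}. Since (p−1)/(4p) ≥ 1/8,

$$\Phi\ge\tfrac{99}{100}\cdot\tfrac98\,(c_{j_1}+\dots+c_{j_p})\ge\tfrac{10}9\,(c_{j_1}+\dots+c_{j_p}).$$

This is (8).

*Case 2: p = 1 and (8) fails.* Now c_A > 9Φ/10. Define

$$Y=\{t\in W:\ t\notin R_A\ \text{ or }\ V(t)\ge2v_A\}.$$

The function V − v_A·1_{R_A} is nonnegative on W and at least V/2 on Y. So Φ − c_A ≥ ½∫_Y V. By Lemma 8(c),

$$\text{the jobs of }\mathcal S\text{ whose trails lie in }Y\text{ have total work at most }\Phi-c_A. \tag{9}$$

Consider a job j ∈ 𝒮 that is neither A nor peripheral. It is not terminal, so T_j ⊆ W. This gives 256c_j ≤ Φ, and hence c_j < c_A/4.

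Job j cannot have scale more than r, because then c_j > 2^{−q}v_A·2^{2q−1}τ_A ≥ c_A. It cannot belong to the block of A, because it would then share the work class of A. If it belongs to another block of scale r, its trail avoids R_A, so it is counted in (9). The same is true if j is small and the span of its block avoids R_A.

In the remaining case, j is small and the span of its block lies in the interior of R_A. Let t be the arrival time of the block's first job. Then A is an ancestor of the block. For every ancestor u we have t ∈ R_u, so (F3) gives

$$T_j\subseteq[t,\,t+\tau_u]\subseteq T_u. \tag{10}$$

If some ancestor has a higher speed class than A, then V ≥ 2v_A on T_j by (10) and (F1). Again j is counted in (9).

Otherwise A has the highest speed class among the ancestors, and we call j *crowded*. Rule A did not exclude M, so it chose q other ancestors of this class, none longer than A. Their runs and R_A all contain t. By Lemma 8(a), these q+1 jobs have distinct duration classes.

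It remains to bound the work of the crowded jobs. Let 𝒩_0 = {A}. Let 𝒩_{n+1} consist of the jobs of A's speed class whose run meets the run of some job in 𝒩_n of a larger duration class.

By (F1), the jobs that enter 𝒩_{n+1} through a fixed u ∈ 𝒩_n have their trails in an interval of length 2τ_u. By Lemma 8(b), their total duration is at most τ_u/16. Hence 𝒩_q has total duration at most 16^{−q}τ_A.

For a crowded job j, the shortest of the q chosen ancestors belongs to 𝒩_q, and its trail contains T_j by (10). So the trails of all crowded jobs lie in a set of measure at most 256·16^{−q}τ_A. By Lemma 8(c) and (F2), their total work is at most 26·2^{−3q}c_A ≤ 2^{−q}c_A.

Adding c_A, (7), (9) and this last bound gives c(𝒮) ≤ Φ + 616·2^{−q}c_A, as required. ∎

*Proof of Theorem 2.* We check the three claims in turn.

*Deadlines.* By Lemmas 4 and 7, only the tight jobs remain. The bands of a cluster have equal parity. So at any time, the functions V of its bands sum to at most (1 + 2^{1−q})V̄, where V̄ is 0 outside the trails. By the choice of q,

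$$(1+616\cdot2^{-q})(1+2^{1-q})\le1+2^{10-q}\le1+\varepsilon .$$

Summing Lemma 9 over the bands gives the condition of Lemma 1 for the rate (1+ε)V̄, with the runs as windows. Every tight job is thus completed within R_j ⊆ I_j.

*Machines.* Group x has O(x) clusters and therefore O(qx) machines. For finite m, the levels x ≤ m̂ sum to less than 4m. The total is O(qm).

*Energy.* Each machine of a cluster has execution energy at most

$$\sum_j256\,\tau_jP(v_j)=256\sum_j c_j\varphi(v_j),$$

where j ranges over the cluster. By Lemma 7 and (5), the execution energy of all groups is O(q)·OPT.

A machine of group x executes only within the windows of jobs with x_j = x. The union of these windows lies in Y_x, and each of its components meets A_x. By Lemma 3(b,e), the remaining energy of all groups is at most

$$\sum_x O(qx)\,\bigl(\psi|Y_x|+F(A_x)\bigr).$$

This is O(q)·OPT by Lemmas 5 and 6. The two special machines add 13·OPT. Finally, q = O(log(1/ε)). ∎

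**Corollary 10.** *Let P(s) = s^α+σ with α > 1 and σ > 0, and take any system of sleep states with ψ ≤ σ. For every integer K ≥ C, there is a deterministic non-migratory algorithm on Km machines, without speed-up, whose CR is at most K(1+2^{−K/C})^α. In particular, for α ≥ 2, a CR of O(log α) is achieved on O(m log α) machines.*

*Proof.* Apply Theorem 2 with ε = 2^{−K/C}, and obtain the speed-up by actually running faster. Since P((1+ε)s) ≤ (1+ε)^α P(s), the energy grows by a factor of at most (1+ε)^α. For the last claim, take K = ⌈C log α⌉. ∎

## 4 Lower Bound

The adversary releases jobs of geometrically growing size in quick succession, all with the same deadline. Offline, the largest jobs can have machines to themselves, because all earlier jobs fit on the other machines at a lower speed. Online, every job is among the largest when it arrives, so it needs a fresh machine. Without migration, these machines cannot be freed in time.

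**Theorem 11.** *Let P(s) = s^α+σ with α > 1 and σ > 0, and take any system of sleep states with ψ ≤ σ. Let m ≥ 2 and K ≥ 1 be integers. Every non-migratory online algorithm on Km machines with speed-up κ ≥ 1 has CR at least*

$$\frac18\left(\frac{1+2^{-17K}}{\kappa}\right)^{\alpha}$$

*against the optimum on m machines. This also holds for randomized algorithms against an oblivious adversary.*

*Proof.* Put m′ = ⌊m/2⌋ ≥ m/3, n = 6K and η = 2^{−17K}. Since 24K ≤ 2^{5K}, we have nη ≤ 4^{−n}/4. Therefore (n+1)η ≤ 1/2 and

$$(1-n\eta)(1+4^{-n})\ge1+4^{-n}/2\ge1+\eta. \tag{11}$$

Let Λ be large. For i = 0, …, n, *batch i* consists of m′ jobs with arrival time iη, deadline 1 and work Λ4^i. Let 𝒥_i consist of batches 0, …, i, and put s_i = Λ4^i/(1−iη).

On 𝒥_i, an offline schedule executes batch i on m′ machines during [iη,1], at speed s_i. During the same interval, each of m′ other machines executes one job from every earlier batch, at a lower speed. Hence

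$$\mathrm{OPT}(\mathcal J_i)\le2m's_i^\alpha+m(\sigma+E). \tag{12}$$

Run the online algorithm on 𝒥_n. Call a job of batch i *good* if it is started before time (i+1)η and is the first job started on its machine. Otherwise call it *bad*. At most Km jobs are good, and there are (n+1)m′ > 2Km jobs. So some batch i has at least m′/2 bad jobs in expectation.

Before time (i+1)η, the algorithm cannot distinguish 𝒥_i from 𝒥_n. For the same random choices, the same jobs of batch i are therefore bad on 𝒥_i. We now consider that input.

First let κ = 1, and count only the energy ∫s^α. By (11),

$$\Lambda(4^i+1)=s_i(1-i\eta)(1+4^{-i})\ge(1+\eta)s_i .$$

Put H = ((1+η)s_i)^α. We claim that a machine that executes b ≥ 1 bad jobs of batch i spends at least bH/2. There are three cases, and each uses Jensen's inequality.

1. If b ≥ 2, the machine does work at least bΛ4^i during [0,1]. It spends at least (bΛ4^i)^α ≥ (b/2)(2Λ4^i)^α ≥ bH/2.
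2. If b = 1 and the job starts at time (i+1)η or later, the machine's average speed during [(i+1)η, 1] is at least (1+η)s_i. This interval has length at least 1/2, so the machine spends at least H/2.
3. If b = 1 and another job was started on the machine first, both jobs are executed there in full, since there is no migration. The machine does work at least Λ(4^i+1) during [0,1] and spends at least H.

The expected energy on 𝒥_i is thus at least m′H/4. With speed-up κ, each of these estimates is divided by κ^α. Compare with (12) and let Λ → ∞. Since s_i ≥ Λ, the term m(σ+E) becomes negligible, and the theorem follows. ∎

Take κ = 1+ε. If K < log(1/ε)/17, the bound tends to infinity with α. Hence the number of machines in Theorem 2 is optimal up to a constant factor for m ≥ 2.

Take κ = 1. A CR polynomial in α then requires α·2^{−17K} = O(log α), that is, K = Ω(log α). This matches the number of machines in Corollary 10.

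## 5 Concluding Remarks

We determined how many machines a non-migratory algorithm needs, but not the best CR with that many machines. Our bound O(log(1/ε)) charges for every machine of a group whenever the group is used, so a finer analysis may reduce it.

The lower bound uses both m ≥ 2 and the ban on migration. Fewer machines may suffice if m = 1 or if jobs may migrate. It would also be useful to find a dispatcher with small constants, and to determine the best CR of the dual-machine model with many sleep states, which Lemma 4 bounds by 13.
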